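# Universal Chain-of-Thought Learning with a Single Neuron and No Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi et al. (COLT 2025) set the goal of *universal* chain-of-thought (CoT) learning: learn any program in polynomial time, from a number of examples governed by its description length rather than its running time. They reached it with a next-token generator built on attention. We show that a single neuron with weights in $\{0,1\}$ also reaches it. Every $S$-state Turing machine with running time $\tau$ is simulated by the rule "output 1 if at least three of the tokens at these $O(S)$ offsets are 1". Given no information about the construction, Winnow learns this rule from $O(S\log(S\tau)/\varepsilon)$ chains of thought. With a machine-independent initialization, the bound becomes $O(S\log S/\varepsilon)$. The same sample bounds hold for inefficient learning from final answers, where the second is optimal. Previous guarantees for a single neuron were polynomial in $\tau$. We also determine the cost of giving up attention: with $k$ fixed offsets, the optimal generation length is $\tau^{1+\Theta(1/k)}$, up to factors polynomial in $k$.

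## 1 Introduction

A program with a short description can be learned from few examples, however long it runs. The obstacle is computational, because finding a short program that fits the examples is intractable under standard assumptions. Chain-of-thought supervision offers a way around this. If a computation is produced by applying one next-token generator repeatedly, and the intermediate tokens are observed, then the learner only has to fit that generator.

Joshi et al. [JVB+25] turned this observation into a learning framework and looked for a *universal* class of generators. Such a class should express every time-bounded program and be efficiently learnable from chains of thought. Its sample complexity should be controlled by the length of the program.

These requirements pull against each other. A long computation needs a long context, yet the complexity of the generator must barely grow with the context. Attention resolves the conflict by searching the whole context with few parameters. It is natural to ask whether the simplest class in the framework can resolve it too.

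> **Question 1 (Universality).** Can linear thresholds learn every Turing machine from chains of thought in polynomial time, with sample complexity polynomial in the number of states and at most polylogarithmic in the running time?

A linear threshold reads the context at fixed offsets and cannot choose where to look. Even a positive answer might therefore require much longer chains.

> **Question 2 (Generation length).** How many generation steps are needed to simulate $\tau$ steps of a Turing machine when the generator reads only $k$ fixed offsets?

**Prior work and the remaining gap.** Malach [Mal23] simulated general computation with linear predictors that change from step to step, so the number of parameters grows with the running time. Joshi et al. [JVB+25] studied one time-invariant linear threshold on the last $d$ tokens and showed that it is efficiently learnable from CoT. For universality, however, they used a different class. Its alphabet has $O(S)$ tokens, it recovers the scanned tape symbol by attention, and it learns $S$-state machines from $O(S\log S/\varepsilon)$ examples. They present attention as a key ingredient, without claiming that it is necessary.

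Magen, Joshi and Vardi [MJV26] proved that a single time-invariant threshold neuron simulates $\tau$ steps of a fixed machine on $n\le\tau$ input bits, with dimension and generation length $\tilde O(\tau^2)$. The resulting learner uses $\tilde O(\tau^2/\varepsilon)$ chains, even for a machine of constant size.

Reducing the dimension cannot answer Question 1. The window must cover the input, and unrestricted thresholds of dimension $d$ have CoT sample complexity $\Theta(d/\varepsilon)$ [HMM26, Li26]. For long chains, their end-to-end VC dimension is $\Theta(d^2)$ [DMM26]. To our knowledge, Question 1 has remained open.

**Our results.** We answer both questions. A *three-of-$k$ neuron* is specified by $k$ offsets, which we call *lags*. It outputs 1 when at least three of the tokens at those lags equal 1.

**Theorem 1 (Informal version of Theorems 2 and 3).** *For every constant $\eta>0$, every $S$-state Turing machine with running time $\tau$ is simulated by a three-of-$O(S)$ neuron in $O(S^4\tau^{1+\eta})$ generation steps. From $O(S\log(S\tau)/\varepsilon)$ of its chains of thought, Winnow learns a single neuron with error at most $\varepsilon$ in polynomial time.*

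The paper has three parts.

- **Expressivity (Section 3).** For each $J$, we use $O(S+J)$ lags and $O((S+J)^4\tau^{1+2/J})$ steps. Only $O(S)$ of the lags depend on the machine. Taking $J=\lceil\log\tau\rceil$ makes the generation length quasilinear in $\tau$.

- **Learnability (Section 4).** Winnow with uniform initial weights needs to know only the length of the chains. If its initial weights include the machine-independent part of the construction, then $O(S\log S/\varepsilon)$ chains suffice, with no dependence on $\tau$. This matches the bound that [JVB+25] obtained with attention.

- **Optimality (Section 5).** The $S\log S$ rate is optimal for learning from final answers. Moreover, every generator that reads $k$ fixed lags, linear or not, needs $\Omega(\tau^{1+1/(2k)}/k)$ steps for some machine of constant size.

The simulation stores the tapes in a small circuit whose wires have long delays. A wire costs one lag, whatever its delay. We then place the gates at positions whose *triple* sums are distinct, which keeps all other positions silent without any additional weights.

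## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For a binary string $z$, let $z[-j]$ be its $j$-th token from the right, with $z[-j]=0$ if $j>|z|$. We write $\mathbf 1[\cdot]$ for an indicator and $\log$ for the base-two logarithm. Constants in asymptotic notation are absolute unless stated otherwise.

**Autoregressive generation.** A generator is a map $f:\{0,1\}^*\to\{0,1\}$. Starting from a prompt $z$, we repeatedly apply $f$ and append its output. The first $T$ generated tokens form the chain $f^{\mathsf{CoT}\text{-}T}(z)$. The last of them is the answer $f^{\mathsf{e2e}\text{-}T}(z)$.

**Three-of-$k$ neurons.** For a finite set $D$ of positive integers, define
$$
f_D(z)=\mathbf 1\Big[\sum_{j\in D}z[-j]\ge3\Big],
\qquad
\mathcal F_{d,k}=\{f_D: D\subseteq[d],\ |D|\le k\}.
$$
This is a subclass of the linear thresholds of dimension $d$.

**Turing machines.** Our machines have two two-way infinite tapes over $\{0,1,\sqcup\}$, so one-tape machines are a special case. The state set is $[S]$, with fixed start, accept and reject states. A step from the accept or reject state changes nothing. The input $x$ occupies cells $-|x|,\dots,-1$ of the first tape. All other cells are blank, and both heads start at cell $0$.

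For $n\le\tau$, let $\mathsf{TM}(S,n,\tau)$ be the set of machines that halt within $\tau$ steps on every $x\in\{0,1\}^{\le n}$. We write $M(x)=1$ for acceptance and $M(x)=0$ for rejection. Such a machine is described by $O(S\log S)$ bits.

**Prompts.** The encoding of the input should not do the computation. We therefore allow only *block encodings*,
$$
\phi(x)=p_{|x|}\,c_{x_1}c_{x_2}\cdots c_{x_{|x|}}\,s_{|x|}.
$$
Here $c_0,c_1$ are binary codewords of a common length. The prefix and suffix depend only on $|x|$.

**Learning.** Inputs are drawn independently from an arbitrary distribution on $\{0,1\}^{\le n}$. Under end-to-end (E2E) supervision, the learner sees each prompt with its answer. Under CoT supervision, it sees each prompt with its whole chain. With probability at least $1-\delta$, it must return a predictor of the answer whose error is at most $\varepsilon$.

We formalize the goal of [JVB+25] as follows.

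**Definition 1 (Universality).** For each $S$ and $\tau$, fix a class $\mathcal F$, a block encoding $\phi$ computable in time $\mathrm{poly}(S,\tau)$, and a length $T=\mathrm{poly}(S,\tau)$. This family is *universal* if the following hold for all $n\le\tau$.

1. Every $M\in\mathsf{TM}(S,n,\tau)$ has a generator $f_M\in\mathcal F$ whose answer on $\phi(x)$ is $M(x)$ for all $x\in\{0,1\}^{\le n}$.
2. These targets are E2E-learnable from $\mathrm{poly}(S,\log\tau,1/\varepsilon,\log(1/\delta))$ examples.
3. They are CoT-learnable from that many examples in time $\mathrm{poly}(S,\tau,1/\varepsilon,\log(1/\delta))$.

## 3 Expressivity of Three-of-$k$ Neurons

### 3.1 Three-of-$k$ Neurons Simulate Turing Machines

Our simulation splits the lags into a memory, which is shared by all machines, and a program.

**Theorem 2.** *Let $S\ge3$, $\tau\ge2$ and $1\le J\le\lceil\log\tau\rceil$ be integers. In time $\mathrm{poly}(S,\tau)$, one can construct a block encoding $\phi$, a length*
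$$
T=O\big((S+J)^4\,\tau^{1+2/J}\big),
$$
*and disjoint sets $D_{\rm mem},\Lambda\subseteq[2T]$ with $|D_{\rm mem}|=O(S+J)$ and $|\Lambda|=O(S^2)$, such that the following holds. For every $n\le\tau$ and $M\in\mathsf{TM}(S,n,\tau)$, there is a set $D_M\subseteq\Lambda$ of size $O(S)$ for which $f_M:=f_{D_{\rm mem}\cup D_M}$ satisfies*
$$
f_M^{\mathsf{e2e}\text{-}T}(\phi(x))=M(x)\qquad\text{for all }x\in\{0,1\}^{\le n}.
$$

The proof is in Appendix B. Constant $J$ gives the simulation in Theorem 1. At the other extreme, $J=\lceil\log\tau\rceil$ gives $O(S+\log\tau)$ lags and $T=O((S+\log\tau)^4\tau)$.

**Remark 1 (The encoding).** The prompt is the input, padded on the left and followed by a start symbol:
$$
\phi(x)=c_\sqcup\cdots c_\sqcup\,c_{x_1}\cdots c_{x_{|x|}}\,c_{\rm start}.
$$
Its length is $T$. The four codewords depend only on $S$, $\tau$ and $J$.

### 3.2 Proof technique: delay circuits and distinct triple sums

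We divide the generated sequence into *rounds* of $B$ tokens. Every round evaluates the same small circuit, and gate $v$ writes its value at position $a_v$ of the round. A wire that carries the value of gate $u$ to gate $v$ after $e$ rounds becomes the lag
$$
eB+a_v-a_u.
$$

Different wires do not collide if the differences $a_v-a_u$ are distinct, that is, if the positions form a Sidon set. This placement is due to [MJV26]. Their construction uses each gate once. It silences every unused generation step with a separate negative weight, so the number of nonzero weights grows with the length of the chain.

We instead require all sums of *three* positions to be distinct modulo $B$. Under this condition, an unused position sees a gate position through at most two lags, however large the circuit is. A threshold of three therefore keeps it at zero in every round. The neuron needs no negative weights and exactly one lag per wire.

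It remains to simulate the machine with few wires. A wire with delay $\ell$, closed into a loop, is a rotating memory with $\ell$ slots. We use at most $J$ levels of such memories as a cache hierarchy around each head. The schedule of transfers is built from sums of arithmetic progressions, so a constant number of wires per level can generate it.

## 4 Implications for Learning

**Efficient learning from chains.** We use Littlestone's Winnow [Lit88]. It maintains nonnegative weights $w_1,\dots,w_d$ and predicts
$$
\mathbf 1\Big[\sum_{j\le d}w_j\,z[-j]\ge\tfrac52\Big].
$$
Given a chain, it finds the first token that it mispredicts from the true prefix $z$. If there is no such token, it does nothing. Otherwise, it multiplies every $w_j$ with $z[-j]=1$ by $6/5$ when the correct token is 1, and by $5/6$ when it is 0.

We run Winnow on half of the sample. Among the weight vectors it visits, we return one that fails on the fewest chains in the other half.

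**Theorem 3.** *Take the construction of Theorem 2 and let $d=2T$. For every $M\in\mathsf{TM}(S,n,\tau)$ and every input distribution, the procedure above runs in polynomial time. With probability at least $1-\delta$, it returns a neuron that generates the entire chain of $f_M$ on all but an $\varepsilon$ fraction of inputs, in each of the following settings.*

1. ***Uniform start.*** *All initial weights are $1/d$, and the sample size is*
$$
O\left(\frac{(S+J)\log(S\tau)+\log(1/\delta)}{\varepsilon}\right).
$$

2. ***Preset memory.*** *The initial weights are $1$ on $D_{\rm mem}$, $1/|\Lambda|$ on $\Lambda$, and $0$ elsewhere. The sample size is*
$$
O\left(\frac{S\log S+\log(1/\delta)}{\varepsilon}\right).
$$

*The same sample sizes suffice for E2E learning by any consistent rule over, respectively, $\mathcal F_{d,O(S+J)}$ and $\{f_{D_{\rm mem}\cup D}:D\subseteq\Lambda,\ |D|=O(S)\}$.*

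The proof is in Appendix C. In the first setting, the learner is not told the number of states, the block length, or which lags can occur. It treats the chains as unstructured bit strings. The E2E bounds are statistical only.

**Corollary 1.** *Three-of-$k$ neurons with $k=O(S)$ are universal in the sense of Definition 1.*

This follows from Theorems 2 and 3 with $J=1$, and it answers Question 1.

**Remark 2 (Proper learning).** Winnow returns a linear threshold with fractional weights. A learner that knows the construction can instead return a three-of-$k$ neuron, in polynomial time, from $O((S+\log(1/\delta))/\varepsilon)$ chains. We prove this at the end of Appendix C.

## 5 Optimality of the sample size and generation length

**Sample size.** No choice of generator or encoding improves on the $S\log S$ rate under E2E supervision. The reason is the known VC dimension of finite automata [IT97]. Appendix D includes the short argument.

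**Proposition 1.** *Let $S\ge6$, $n\ge2\log S$ and $\tau\ge n+2$. For $\varepsilon\le1/8$ and $\delta\le1/100$, learning $\mathsf{TM}(S,n,\tau)$ from final answers requires $\Omega(S\log S/\varepsilon)$ examples.*

**Generation length.** With attention, one generated token per machine step suffices [JVB+25]. With a bounded number of fixed lags, a polynomial slowdown is unavoidable. Say that $f$ *reads $k$ lags* if $f(z)$ is an arbitrary function of $(z[-j])_{j\in D}$ for some set $D$ of size at most $k$.

**Theorem 4.** *Let $n\ge6$ be even and let $k\ge1$. Suppose that $f$ reads $k$ lags, that $\phi$ is a block encoding, and that for $x\in\{0,1\}^n$ we have $f^{\mathsf{e2e}\text{-}T}(\phi(x))=1$ exactly when $x$ is a palindrome. Then*
$$
T\ge\frac{n^{1+1/(2k)}}{96k}.
$$

A two-tape machine of constant size recognizes palindromes in $O(n)$ steps. We may therefore apply Theorem 4 with $n=\Theta(\tau)$. Combining it with Theorem 2 for $J=\Theta(k)$ answers Question 2.

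**Corollary 2.** *Fix a sufficiently large constant $S$. There is a constant $k_0$ such that, for $k_0\le k\le\log\tau$, the least generation length that suffices to simulate all $S$-state, time-$\tau$ machines with $k$ lags and a block encoding satisfies*
$$
\Omega\big(\tau^{1+1/(2k)}/k\big)\ \le\ T\ \le\ O\big(k^4\,\tau^{1+O(1/k)}\big).
$$
*In particular, $\Theta(\log\tau/\log\log\tau)$ lags are necessary and sufficient for $T=\tau\cdot\mathrm{polylog}(\tau)$.*

## 6 Conclusion and Future Directions

Universal CoT learning does not require attention. A neuron that counts to three, trained by a classical multiplicative update, learns every Turing machine from a number of chains close to its description length. Reading a few fixed offsets does lengthen the chains, by the amount given in Corollary 2.

Our guarantees concern the chains produced by the construction, and we have not optimized its large constants. The lags and the padding also depend on the time bound $\tau$. Can one infinite set of lags serve all time bounds with an unpadded prompt?

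A second question is whether the threshold three can be lowered. Threshold one computes only disjunctions of prompt bits. Under threshold two, ones at positions $s+j$ and $s+j'$, for distinct lags $j,j'$, force a one at $s+j+j'$. Our method cannot prevent these extra tokens, and we do not know whether such neurons are universal.

## A Related Work

**Computation with fixed offsets.** It is known that content-based attention is unnecessary for expressivity alone. Schuurmans, Dai and Zanini [SDZ24] obtain universal autoregressive computation from lag systems. Li and Wang [LW25a, LW25b] simulate Turing machines through queues, using transformers that attend at fixed offsets. Their second paper uses geometrically spaced offsets to reduce the slowdown to an arbitrarily small power of the space bound. It is the closest precedent for our tradeoff between lags and time.

Those constructions apply a lookup table or a multilayer network to the tokens they read. Theorem 2 uses one threshold with unit weights, which is what allows a generic linear learner to succeed. Interleaving several processes within one threshold recurrence goes back at least to [CTT92], where it is used to construct long periods.

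**Classical tools.** Our memory hierarchy is a version of the multilevel simulations of [HS66, PF79]. Removing negations by a one-hot representation is the dual-rail method [Gol77]. Winnow's logarithmic dependence on irrelevant features, including for $r$-of-$k$ functions, is due to [Lit88]. We analyze it with the unnormalized relative entropy [KW97] and use the online-to-batch conversion of [Lit89].

The proof of Theorem 4 combines a crossing argument for palindromes [Hen65] with the pigeonhole argument for the poor expansion of abelian Cayley graphs (see [FMT06]).

## B Expressivity

We prove Theorem 2 by three simulations. A neuron simulates a delay circuit, a delay circuit simulates a system of finite registers, and a register system simulates a Turing machine.

### B.1 From delay circuits to a neuron

**Definition 2 (Delay circuit).** A delay circuit has gates $1,\dots,g$ and a set of wires $(u,v,e)$, where $u\ne v$ are gates and $e\ge0$ is an integer delay. Each ordered pair $(u,v)$ has at most one wire, and $e=0$ is allowed only if $u<v$.

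A *history* specifies bits $z_v(t)$ for $t\le0$, all but finitely many of them zero. For $t\ge1$, the circuit computes
$$
z_v(t)=\mathbf 1\Big[\sum_{\text{wires }(u,v,e)}z_u(t-e)\ge3\Big].
$$

The gate positions come from the following classical construction.

**Lemma 1 ([BC62]).** *For every $g\ge1$, one can find in time $\mathrm{poly}(g)$ an integer $B\le8g^3$ and integers $1\le a_1<\dots<a_g=B$ such that*
$$
a_i+a_j+a_l\equiv a_{i'}+a_{j'}+a_{l'}\pmod B
$$
*implies $\{i,j,l\}=\{i',j',l'\}$ as multisets.*

*Proof.* Choose a prime $g\le p\le2g$ and let $B=p^3-1$. Let $\alpha$ generate the multiplicative group of $\mathbb F_{p^3}$. For $i\in[g]$, define $a_i\in[B]$ by $\alpha^{a_i}=\alpha+i$. Exhaustive search finds these objects in polynomial time.

The congruence in the statement says that the monic cubics $(X+i)(X+j)(X+l)$ and $(X+i')(X+j')(X+l')$ agree at $\alpha$. Their difference has degree at most two, while $\alpha$ has degree three over $\mathbb F_p$. The cubics are therefore equal, and so are their multisets of roots. Finally, sort the $a_i$ and translate them so that the largest is $B$. ∎

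Adding $a_1$ to both sides shows that sums of two positions also determine their summands.

**Lemma 2 (Serialization).** *Take a delay circuit with $g$ gates, any history, and positions as in Lemma 1. Let*
$$
D=\{eB+a_v-a_u:(u,v,e)\text{ is a wire}\}.
$$
*Define $y:\mathbb Z\to\{0,1\}$ by $y((t-1)B+a_v)=z_v(t)$, with $y=0$ at all other positions. Then distinct wires give distinct positive lags, and*
$$
y(s)=\mathbf 1\Big[\sum_{j\in D}y(s-j)\ge3\Big]\qquad\text{for every }s\ge1. \tag{1}
$$

*Proof.* A lag with $e\ge1$ is positive because $|a_v-a_u|<B$. A lag with $e=0$ is positive because $u<v$.

If $a_v-a_u\equiv a_{v'}-a_{u'}\pmod B$, then $\{v,u'\}=\{v',u\}$. Since $v\ne u$, this gives $(u,v)=(u',v')$. Thus distinct ordered pairs give distinct lags.

Fix $s\ge1$. A wire $(u,v,e)$ can contribute to the sum in (1) only if
$$
s\equiv a_c+a_v-a_u\pmod B\qquad\text{for some gate }c. \tag{2}
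$$

*Case 1: $s=(t-1)B+a_r$ for a gate $r$.* Here $t\ge1$. Condition (2) gives $\{r,u\}=\{c,v\}$, and $v\ne u$ forces $v=r$. So only wires into $r$ can contribute. The wire $(u,r,e)$ contributes
$$
y((t-e-1)B+a_u)=z_u(t-e).
$$
The right side of (1) is therefore $z_r(t)=y(s)$.

*Case 2: $s$ is not congruent to any $a_r$.* Suppose that some wire $(u,v,e)$ satisfies (2) with gate $c$. Then $c\ne u$, since otherwise $s\equiv a_v$. Hence $u\notin\{c,v\}$.

Let $(u',v',e')$ be any wire that satisfies (2), with gate $c'$. Then
$$
a_c+a_v+a_{u'}\equiv a_{c'}+a_{v'}+a_u\pmod B,
$$
so $\{c,v,u'\}=\{c',v',u\}$ as multisets. It follows that $u'=u$, and then that $v'\in\{c,v\}$. There is at most one wire for each ordered pair, so at most two wires contribute. The right side of (1) is $0=y(s)$. ∎

Consequently, if the prompt ends at position $0$ and contains all nonzero $y(s)$ with $s\le0$, then $f_D$ generates $y(1),y(2),\dots$.

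### B.2 From registers to delay circuits

**Definition 3 (Register system).** A register system is an ordered list of registers $V_1,\dots,V_m$ with finite alphabets. Given their values in rounds $t\le0$, register $i$ is updated for $t\ge1$ by a table $F_i$:
$$
V_i(t)=F_i\big(V_{i_1}(t-e_1),\dots,V_{i_r}(t-e_r)\big).
$$
The number of arguments $r\ge1$, the source registers and the delays $e_l\ge0$ may depend on $i$. Delay zero is allowed only if $i_l<i$.

A *row* of $F_i$ is a tuple of argument values. The *size* of a register is its alphabet size plus $r$ times its number of rows. The size of the system is the sum over its registers.

**Lemma 3.** *A register system of size $N$ is simulated by a delay circuit with $O(N)$ gates and wires and the same maximum delay. For each register $i$ and value $\gamma$, three gates carry $\mathbf 1[V_i(t)=\gamma]$ in round $t$, provided they do so in the rounds of the history that are read.*

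*The gates and their order do not depend on the table entries. The entry in each row determines only nine wires, all with delay zero.*

*Proof.* We first use AND and OR gates. For each register $i$ in order, create the following gates.

1. For each argument $l$ and each of its possible values $\gamma$, a *tap*. This is a unary OR that reads the value gate of $(i_l,\gamma)$ with delay $e_l$.
2. For each row, a chain of binary ANDs that computes the conjunction of the corresponding taps. We call its output the *row gate*. If $r=1$, the tap is the row gate.
3. For each value $\gamma$ of register $i$, a *value gate*. This is the OR of the row gates whose entry is $\gamma$. An empty OR is zero.

Wires in steps 2 and 3 have delay zero. By induction over rounds and registers, exactly one row gate of each register fires, and the value gates are correct. No gate reads itself or reads another gate twice. All zero-delay wires point forward, and only value gates are read with positive delay.

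Now replace each gate by three consecutive copies. Each copy of an OR gate reads all three copies of each input. Its sum is at least three exactly when some input is 1. Each copy of an AND gate reads two copies of its first input and one copy of its second. Its sum is three exactly when both inputs are 1.

The result satisfies Definition 2. A table entry determines only the nine wires from the copies of its row gate to the copies of one value gate. ∎

### B.3 From Turing machines to registers

**Lemma 4.** *For $S,\tau,J$ as in Theorem 2, there is an integer $R\le68J\tau^{1+2/J}$ such that every $M\in\mathsf{TM}(S,n,\tau)$ is simulated by a register system with these properties.*

1. *Its size is $O(S+J)$, and all delays are at most $R$.*
2. *Only the table entries of one register $C$ depend on $M$. This register has $O(S)$ rows and $O(S)$ values.*
3. *The history in rounds $-R+1,\dots,0$ is obtained from the word $\sqcup^{R-|x|-1}\,x\,\mathrm{start}$ by a fixed map from letters to tuples of register values.*
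4. *The last register has value $M(x)$ in round $R$.*

*Proof.* Let $b=\lceil\tau^{1/J}\rceil$, so $2\le b\le2\tau^{1/J}$. Let $H$ be the least integer with $b^H\ge\tau$. Then $1\le H\le J$ and $b^H<b\tau$. For $0\le j\le H$, put $\ell_j=4b^j$. Define
$$
R_0=1,\qquad P_j=R_{j-1}+4\ell_j,\qquad R_j=bP_j\quad(1\le j\le H).
$$
Solving the recursion gives
$$
R:=R_H=b^H(1+16bH)\le17Jb^2\tau\le68J\tau^{1+2/J}.
$$

**The schedule.** A *run of level $j$* launched in round $s$ occupies rounds $s+1,\dots,s+R_j$. It will simulate $b^j$ machine steps.

A run of level $0$ is one machine step. For $j\ge1$, a run consists of $b$ iterations of length $P_j$. Each iteration has four consecutive phases:

1. mark the cells near each head, in $2\ell_j$ rounds;
2. copy them down to level $j-1$, in $\ell_j$ rounds;
3. perform a run of level $j-1$, in $R_{j-1}$ rounds;
4. copy them back up, in $\ell_j$ rounds.

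Let $A_j$ and $I_j$ be the launch times of the runs and iterations of level $j$. We set $A_H=\{0\}$ and, for $j=H,\dots,1$,
$$
\begin{aligned}
I_j&=A_j+\{0,P_j,\dots,(b-1)P_j\},\\
\mathrm{Mark}_j&=I_j+[2\ell_j],\\
\mathrm{Down}_j&=I_j+2\ell_j+[\ell_j],\\
A_{j-1}&=I_j+3\ell_j,\\
\mathrm{Up}_j&=I_j+3\ell_j+R_{j-1}+[\ell_j].
\end{aligned}
$$
Finally, let $\mathrm{Step}=A_0+1$.

By downward induction on $j$, runs of the same level occupy disjoint intervals. Thus every set other than $A_H$ has the form
$$
A'=A+\{c,c+P,\dots,c+(m-1)P\},
$$
where $A$ was defined earlier, $c\ge0$, $P\ge1$, and each element has a unique representation. For a single shift, take $m=P=1$. Telescoping gives, for all integers $t$,
$$
\mathbf 1[t\in A']=\mathbf 1[t-P\in A']+\mathbf 1[t-c\in A]-\mathbf 1[t-c-mP\in A]. \tag{3}
$$

We compute each indicator with one binary register whose table is (3), clipped to $\{0,1\}$. The register for $A_H$ has the constant table $0$. These $O(H)$ registers come first, in the order defined, and their delays are at most $R$. Their history is zero, except that the registers for $A_H$ and $I_H$ equal 1 in round $0$.

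**The memory.** We describe one tape. The other has its own registers and follows the same schedule.

For $1\le j\le H$, a register $X_j$ holds a tape symbol and a bit indicating the presence of the head. A binary register $Y_j$ holds a flag. We view each as an array of $\ell_j$ slots, where round $t$ writes slot $t\bmod\ell_j$. Thus, for $1\le e\le\ell_j$, the value $X_j(t-e)$ is the content of slot $(t-e)\bmod\ell_j$ just before round $t$.

Level $0$ has four slots per tape. These are stored inside the register $C$, together with the machine state and a counter equal to $t\bmod4$. The alphabet of $C$ has size $O(S)$.

In round $t$, the arrays are updated as follows.

- If $t\in\mathrm{Mark}_j$, put $\rho=\ell_{j-1}/2$ and set
$$
Y_j(t)=
\begin{cases}
1&\text{if }X_j(t-\ell_j+\rho)\text{ carries the head},\\
0&\text{otherwise, if }X_j(t-\rho)\text{ carries the head},\\
Y_j(t-1)&\text{otherwise}.
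\end{cases}
$$
- If $t\in\mathrm{Down}_j$ and $Y_j(t-\ell_j)=1$, copy slot $t\bmod\ell_j$ of level $j$ to slot $t\bmod\ell_{j-1}$ of level $j-1$.
- If $t\in\mathrm{Up}_j$ and $Y_j(t-\ell_j)=1$, copy in the opposite direction.
- If $t\in\mathrm{Step}$, the register $C$ applies one step of $M$ to its state and its two arrays, treating them as cyclic tapes. It skips the step if an array does not contain exactly one head.

Every other slot keeps its value. In particular, the default rules are $X_j(t)=X_j(t-\ell_j)$ and $Y_j(t)=Y_j(t-\ell_j)$. The sets $\mathrm{Mark}_j$, $\mathrm{Down}_j$, $\mathrm{Up}_j$ and $\mathrm{Step}$ are pairwise disjoint, also across levels, so the rules do not conflict. A last register indicates whether the state in $C(t)$ is accepting.

There are $O(H)$ registers, each with a constant number of arguments. All alphabets except that of $C$ have constant size. The register $C$ is read only by itself, by the two registers $X_1$, and by the last register, once each. Only the step rule depends on $M$. This proves properties 1 and 2.

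**Correctness of a run.** For a head position $h$, let $W_j(h)$ be the interval of cells $[h-2b^j,h+2b^j)$. It has $\ell_j$ cells. Say that level $j$ *holds* this interval if, for every cell $i$ in it, slot $i\bmod\ell_j$ contains the symbol and head bit of that cell.

We prove the following claim by induction on $j$.

> Suppose that a run of level $j$ starts with the state of a machine configuration in $C$, and with level $j$ holding $W_j(h)$ on each tape, where $h$ is that tape's head position. At the end of the run, $C$ contains the state reached $b^j$ steps later, and level $j$ holds the same intervals of the new configuration. Higher levels are unchanged.

The last assertion follows from the schedule. For $j=0$, the interval contains $h-1$, $h$ and $h+1$, so the step rule is correct.

Let $j\ge1$. Consider an iteration, assuming that the earlier iterations of the run were correct. The current head position $h'$ satisfies $|h'-h|\le(b-1)b^{j-1}$. Since $(b+1)b^{j-1}\le2b^j$,
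$$
W':=W_{j-1}(h')\subseteq W_j(h).
$$

During the marking phase, the array $X_j$ does not change. The flag is set when $t\equiv h'-\rho\pmod{\ell_j}$ and cleared when $t\equiv h'+\rho\pmod{\ell_j}$. These residues differ because $0<2\rho<\ell_j$. Both occur in the first $\ell_j$ rounds of the phase. The last $\ell_j$ rounds therefore flag exactly the slots of $W'$. The flags then remain unchanged for the rest of the iteration.

During the copy down, each cell $i\in W'$ is visited once, in a round $t\equiv i\pmod{\ell_j}$. Since $\ell_{j-1}$ divides $\ell_j$, it is written to slot $i\bmod\ell_{j-1}$. Level $j-1$ now holds $W'$.

By induction, the run of level $j-1$ performs $b^{j-1}$ steps correctly. The head stays in $W'$ during these steps, so no cell outside $W'$ changes. The copy up returns every cell of $W'$ to its slot at level $j$. After $b$ iterations, the claim follows.

**Initialization.** For $-R<t\le0$, let $X_H(t)$ contain cell $t$ of the initial tape. Let the other memory registers be blank or zero. Let $C$ contain the start state, blank arrays and counter $0$.

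The register values in round $t$ then depend only on whether $t=0$ and on the initial symbol in cell $t$ of the first tape. This proves property 3. Since $|x|\le\tau\le b^H$, level $H$ initially holds $W_H(0)$ on both tapes. Its run performs $b^H\ge\tau$ steps and ends in round $R$, which proves property 4. ∎

### B.4 Proof of Theorem 2

Apply Lemma 3 to the system in Lemma 4. The resulting circuit has $g=O(S+J)$ gates. Order the value gates of the last register so that gate $g$ represents the value 1. Take $B=O((S+J)^3)$ and the positions from Lemma 1, and set $T=RB$. This gives the stated bound on $T$.

In rounds $-R+1,\dots,0$, set the value gates according to the register history and set all other gates to zero. Let all earlier rounds be zero. No wire reads those earlier rounds, because every delay is at most $R$. By property 3 of Lemma 4, the tokens $y(-T+1),\dots,y(0)$ form the block encoding in Remark 1.

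Let $D_{\rm mem}$ contain the lags of all wires except those entering the value gates of $C$. Let $\Lambda$ contain the lags of all possible zero-delay wires from copies of the row gates of $C$ to copies of its value gates. Then $|D_{\rm mem}|=O(S+J)$ and $|\Lambda|=O(S^2)$. The two sets are disjoint because distinct ordered pairs give distinct lags. Every lag is less than $(R+1)B\le2T$. All these objects are independent of $M$ and are computable in polynomial time.

The table of $C$ selects a set $D_M\subseteq\Lambda$ with nine lags per row, so $|D_M|=O(S)$. By Lemma 2, the neuron $f_{D_{\rm mem}\cup D_M}$ generates $y(1),\dots,y(T)$. Since $a_g=B$, its last token is $z_g(R)=M(x)$. ∎

## C Learning

The next two lemmas are standard [Lit88, Lit89]. We prove them in the form needed for chains. A hypothesis *fails* on a chain if it mispredicts some token from the true prefix. If it does not fail, then it generates the whole chain from the prompt.

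**Lemma 5 (Mistake bound).** *Let the target be $f_D$ with $D\subseteq[d]$. For nonnegative weights that are positive on $D$, define*
$$
\Phi(w)=\sum_{j\le d}w_j-\sum_{j\in D}(1+\ln w_j).
$$
*Started from $w^0$, Winnow fails on at most $22\,\Phi(w^0)$ chains.*

*Proof.* We have $\Phi\ge0$, since $v-1-\ln v\ge0$ for all $v>0$. Each failure causes one update. Call a lag $j$ *active* if $z[-j]=1$ in the prefix used for that update.

If the correct token is 1, the active weights sum to less than $5/2$, and at least three lags in $D$ are active. The change in $\Phi$ is at most
$$
\tfrac15\cdot\tfrac52-3\ln\tfrac65<-0.046.
$$
If the correct token is 0, the active weights sum to at least $5/2$, and at most two lags in $D$ are active. The change is at most
$$
-\tfrac16\cdot\tfrac52+2\ln\tfrac65<-0.052.
$$
Every update therefore decreases $\Phi$ by more than $1/22$. ∎

**Lemma 6 (From mistakes to samples).** *Suppose that an online learner changes its hypothesis only after a failure and fails at most $K$ times. Let $m\ge32(K+\ln(2/\delta))/\varepsilon$. Run the learner on $m$ random chains, and select the visited hypothesis with the fewest failures on $m$ further chains. With probability at least $1-\delta$, the selected hypothesis has failure probability at most $\varepsilon$.*

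*Proof.* Call a hypothesis *good* if its failure probability is at most $\varepsilon/4$. Let $\xi_i$ indicate that the hypothesis used on the $i$-th training chain is good or fails on that chain. Conditioned on the past, $\xi_i=1$ with probability at least $\varepsilon/4$. Hence $\sum_i\xi_i$ stochastically dominates $\mathrm{Bin}(m,\varepsilon/4)$.

If no good hypothesis is visited, then $\sum_i\xi_i\le K\le m\varepsilon/8$. By a Chernoff bound, this has probability at most $e^{-m\varepsilon/32}\le\delta/2$.

Condition on the training chains. At most $K+1$ hypotheses were visited. A good one fails on at least $m\varepsilon/2$ validation chains with probability at most $e^{-m\varepsilon/12}$. One whose failure probability exceeds $\varepsilon$ fails on at most $m\varepsilon/2$ of them with probability at most $e^{-m\varepsilon/8}$. The union of these events has probability at most $(K+1)e^{-m\varepsilon/12}\le\delta/2$. ∎

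**Proof of Theorem 3.** Let $D=D_{\rm mem}\cup D_M$. For the uniform start,
$$
\Phi(w^0)\le1+|D|\ln d=O((S+J)\log(S\tau)).
$$
For the preset memory, each lag in $D_{\rm mem}$ contributes zero to $\Phi(w^0)$. Thus
$$
\Phi(w^0)\le1+|D_M|\ln|\Lambda|=O(S\log S).
$$
Lemmas 5 and 6 give both CoT bounds. Every weight is its initial value times an integer power of $6/5$, with exponent bounded in absolute value by the number of updates. Exact arithmetic therefore takes polynomial time.

For E2E learning over a finite class $\mathcal F$, a union bound shows that $(\ln|\mathcal F|+\ln(1/\delta))/\varepsilon$ examples suffice for any consistent rule. The two classes have sizes at most $(d+1)^{O(S+J)}$ and $(|\Lambda|+1)^{O(S)}$, respectively. This gives the E2E bounds. ∎

**Proof of Remark 2.** In each round, a chain shows which row gate and which value gate of $C$ fire. It therefore reveals one table entry. The learner predicts with $D_{\rm mem}$ together with the lags of the entries it has recorded. After a failure, it records all entries shown in that chain.

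If a chain uses only recorded rows, all omitted wires carry zero. The smaller circuit then has the same run as the full circuit, and by Lemma 2 its neuron generates the same chain. So each failure reveals a new row. There are $O(S)$ rows, and Lemma 6 applies with $K=O(S)$. ∎

## D Proofs from Section 5

**Proof of Proposition 1.** Let $a\ge1$ be the largest integer with $2^{a+1}+2\le S$. For each map $\pi:\{0,1\}^a\to\{0,1\}^a$, define a machine that scans its input from right to left.

It reads the first $a$ bits, say $u$, using a tree of $2^a-1$ states. It then enters a state labeled $\pi(u)$, one of $2^a$ further states. On each subsequent 0, it rotates the label one place to the left. On a 1, it halts and outputs the first bit of the label. It rejects if it reaches the end of the input first. With the start and halting states, the machine has at most $S$ states and takes at most $n+2$ steps.

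For $0\le i<a$, the input that reads $u0^i1$ from right to left receives bit $i+1$ of $\pi(u)$ as its label. These inputs have length at most $2a\le n$. Varying $\pi$ shatters all $a2^a=\Omega(S\log S)$ of them. By [EHKV89], learning a class of VC dimension $v\ge2$ requires $\Omega(v/\varepsilon)$ examples when $\varepsilon\le1/8$ and $\delta\le1/100$. ∎

**Proof of Theorem 4.** Let $B$ be the codeword length and let $D$ be the set of lags. Number the generated positions $1,\dots,T$, and write $y(s)$ for the token at position $s$. Partition all integer positions into consecutive blocks of length $B$, indexed so that block $i$ contains $c_{x_i}$ for $i\in[n]$.

*A crossing bound.* Color the blocks red and blue, independently of the input. A *crossing* is a pair $(s,j)\in[T]\times D$ for which positions $s$ and $s-j$ have different colors. Let $N_{\rm cross}$ be the number of crossings. Let $I$ be the set of $i\le n/2$ for which blocks $i$ and $n+1-i$ have different colors. We claim that
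$$
N_{\rm cross}\ge|I|. \tag{4}
$$

For $u,v\in\{0,1\}^I$, define an input $x(u,v)$ as follows. For each $i\in I$, put $u_i$ in the red member of the pair $\{i,n+1-i\}$ and $v_i$ in the blue member. Set all other bits to zero. This input is a palindrome exactly when $u=v$.

The *record* of an input is the list of tokens $y(s-j)$ over all crossings $(s,j)$. Suppose that $x(u,u)$ and $x(v,v)$ have the same record, with $u\ne v$. Then the sequence for $x(u,v)$ agrees with that for $x(u,u)$ on red positions, and with that for $x(v,v)$ on blue positions.

Indeed, this holds for $s\le0$ because $\phi$ is a block encoding. It extends to each generated position by induction, since every token read from the other color belongs to the common record. The answer on $x(u,v)$ is therefore 1, a contradiction. So the $2^{|I|}$ inputs $x(u,u)$ have distinct records, which proves (4).

*A coloring with few crossings.* Positions $s$ and $s-j$ lie in blocks whose indices differ by $\lfloor j/B\rfloor$ or $\lceil j/B\rceil$. Let $E$ be the set of these numbers over $j\in D$, so $|E|\le2k$.

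By Bertrand's postulate, there is an odd prime $p$ with $n/4\le p\le n/2$. Let $Q=\lceil p^{1/(2k)}\rceil-1$. Then $Q^{2k}<p$ and $Q\ge p^{1/(2k)}/2$.

Divide $[0,1)^E$ into $Q^{|E|}$ boxes of side $1/Q$. Two of the $p$ points $(re/p\bmod1)_{e\in E}$, for $0\le r<p$, lie in the same box. Subtracting their indices gives $a\in[p-1]$ such that
$$
\|ae/p\|\le1/Q\qquad\text{for all }e\in E,
$$
where $\|\cdot\|$ is the distance to the nearest integer.

Draw $\xi$ uniformly from $[0,1)$. Color block $i$ red if the fractional part of $ai/p+\xi$ is less than $1/2$, and blue otherwise. Two blocks at distance $e$ receive different colors with probability $2\|ae/p\|$. Therefore
$$
\mathbb E\,N_{\rm cross}\le\frac{2kT}{Q}\le4kT\,p^{-1/(2k)}.
$$

The distances between blocks $i$ and $n+1-i$ are $1,3,\dots,n-1$. These are at least $p$ consecutive odd numbers, so they cover all residues modulo $p$. Multiplication by $a$ permutes the residues, and hence
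$$
\mathbb E\,|I|\ge\sum_{r=0}^{p-1}2\|r/p\|=\frac{p^2-1}{2p}\ge\frac p3.
$$
Taking expectations in (4) gives
$$
T\ge\frac{p^{1+1/(2k)}}{12k}\ge\frac{(n/4)^{1+1/(2k)}}{12k}\ge\frac{n^{1+1/(2k)}}{96k}.
$$
∎
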